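# The price of a shared base learner in parallel gradient boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel gradient boosting handles $M$ regression targets with one base model per iteration. The model is fitted to a single target, and a line search then applies it to all the others. These additional updates never increase the training error, so they appear to be free. We show that they are not. For the squared loss with shrinkage $\alpha$, the worst-case number of base models needed to reach an excess risk $\varepsilon$ scales as $\varepsilon^{-p}$, where
$$\frac{\sqrt M}{2-\alpha}-1\ \le\ p\ \le\ \frac{\sqrt M+1}{2-\alpha}+1 .$$
Discarding the additional updates gives $p\le3$ for every $M$. The slowdown affects all targets at once, and it already occurs with decision stumps. When $\alpha\ge4/(\sqrt M+2)$, adaptive choices of the target do not remove it, even if they fit all $M$ candidate models first. As a by-product, we determine the exponent of the vector greedy algorithm of approximation theory up to an additive constant.

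## 1 Introduction

Boosting several outputs is usually done with one ensemble per output. Chapelle et al. (2026) proposed a cheaper scheme, parallel gradient boosting (PGB). Each iteration draws one target at random, fits a base model to its residual, and updates every target along that model. They proved that the empirical risk converges to its minimum, and left the rate open.

Their proof treats each target separately. The iterations in which the target is drawn are ordinary boosting steps. The other iterations are harmless to the argument, because a line search cannot increase the risk. This suggests that $MT$ iterations of PGB should do about as well as $T$ iterations of ordinary boosting on each target, and often better.

We ask whether this is true. *Can a target be harmed by the base models that it receives from other targets, and by how much?* There is room for harm because the speed of boosting depends on how easily the residual can be represented with base models, and not only on its size. A small update may decrease its size slightly while making it much harder to represent.

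**Contributions.** We answer the question for the squared loss. We prove an upper bound on the rate of PGB and construct instances on which it is nearly attained. Together these locate the worst-case exponent in an interval of length at most 3, for all $M\ge4$ and all shrinkage parameters. The exponent grows like $\sqrt M/(2-\alpha)$, so PGB can be slower than separate boosting by an arbitrarily large power. The lower bound, which is our main result, does not rely on ties or on an inexact weak learner. We extend it to adaptive selection rules and to decision stumps.

**Organization of this paper.** Section 2 gives the setting and reviews earlier work. Section 3 states the results, and Section 4 describes the slow instances informally. Section 5 discusses a remedy and the limits of the analysis. The proofs are in the appendix.

## 2 Background

### 2.1 Problem formulation

Let $\mathcal H$ be a real Hilbert space, for instance $\mathbb R^n$ with the empirical inner product. The base models form a set $\mathcal D\subset\mathcal H$. An *instance* consists of $\mathcal D$ and targets $y_1,\dots,y_M\in\mathcal H$ satisfying two standard assumptions.

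**Assumption 1 (Base models).** The set $\mathcal D$ is symmetric, its elements have unit norm, and $\max_{h\in\mathcal D}\langle f,h\rangle$ is attained for every $f\in\mathcal H$.

**Assumption 2 (Targets).** Each $y_j$ lies in the closed convex hull of $\mathcal D$.

A component of $y_j$ orthogonal to $\mathcal D$ would change nothing below, except that risks would become excess risks.

Fix $\alpha\in(0,1]$ and write $\bar\alpha=\alpha(2-\alpha)$. For the squared loss, PGB starts from the residuals $f_{0,j}=y_j$. At iteration $t$ it selects a target $m_t$ and sets
$$h_t\in\operatorname*{argmax}_{h\in\mathcal D}\langle f_{t,m_t},h\rangle,\qquad f_{t+1,j}=f_{t,j}-\alpha\langle f_{t,j},h_t\rangle h_t\quad(1\le j\le M).\tag{1}$$
The risk after $T$ iterations is $R_T=\frac1M\sum_j\|f_{T,j}\|^2$. *Separate boosting* is the same procedure with only $j=m_t$ updated and the targets taken in turn.

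The algorithm of Chapelle et al. (2026) uses *uniform sampling*, in which the $m_t$ are independent and uniform. More generally, let $h_t^{(m)}$ be the base model that target $m$ would produce. A *selection rule* chooses $m_t$, possibly at random, from:

- the past choices and base models;
- the past and current residuals;
- the table $\big(|\langle f_{t,j},h_t^{(m)}\rangle|\big)_{j,m}$.

This covers cyclic selection and the strategies `Unif-basis`, `Adapt-basis` and `Greedy` of that paper. It also covers the *maximal correlation rule*, which maximizes $\langle f_{t,m},h_t^{(m)}\rangle$ over $m$.

The *exponent* of a rule is the infimum of the $p>0$ such that $\mathbb E R_T=O(T^{-1/p})$ uniformly over instances. Smaller is better: an exponent $p$ corresponds to about $\varepsilon^{-p}$ base models for a risk $\varepsilon$.

### 2.2 Related works

**Boosting with a single target.** For $M=1$, iteration (1) is $L_2$-boosting (Bühlmann & Yu, 2003), also called matching pursuit. DeVore and Temlyakov (1996) showed that its exponent is at most 3. With shrinkage, it is at most
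$$p_1=\frac2{2-\alpha}+1$$
(see Spivak & Temlyakov, 2026, Theorem 2.1). For $\alpha=1$, Klusowski and Siegel (2025) found the exact value, about 2.74. They matched an upper bound of Sil'nichenko (2004) by refining constructions of Livshitz and Temlyakov (2003) and Livshits (2009). From these constructions we borrow the idea of building each base model from the current residual, a correction term and a new orthogonal vector.

**Weak greedy algorithms.** Livshitz and Temlyakov (2003) also showed that matching pursuit becomes arbitrarily slow when an adversary may return base models with a small fraction of the best correlation. This does not settle our question. In PGB, each target takes exact greedy steps with positive frequency, and every harmful model must be the exact best choice of another target.

**Simultaneous approximation.** With $\alpha=1$ and the maximal correlation rule, (1) is the vector greedy algorithm of Lutoborski and Temlyakov (2003). They bounded its exponent by $2M+1$, and Leviatan and Temlyakov (2006) improved this to $2\sqrt M+1$. These are the closest earlier results, and our upper bound uses the same type of potential function. We know of no earlier lower bound that grows with $M$.

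**Multi-output boosting.** Fitting trees to projections of the outputs was proposed by Joly et al. (2019) and Iosipoi and Vakhrushev (2022). Chapelle et al. (2026) formulated the idea for general base learners. They compared selection strategies experimentally and found little difference in test error between them.

## 3 Convergence rate of parallel gradient boosting

Throughout, we write
$$p_-=\frac{\sqrt M}{2-\alpha}-1,\qquad p_+=\frac{\sqrt M+1}{2-\alpha}+1 .$$

### 3.1 Upper and lower bounds

**Theorem 1 (Upper bound).** *On every instance, uniform sampling satisfies, for all $j$ and $T$,*
$$\mathbb E\|f_{T,j}\|^2\le\Big(1+\frac{\bar\alpha T}{2M}\Big)^{-1/p_+}+e^{-T/(8M)} .$$
*The maximal correlation rule satisfies $R_T\le(1+\bar\alpha T/M)^{-1/p_+}$.*

The next result shows that the dependence on $M$ is real.

**Theorem 2 (Lower bound).** *Let $M\ge4$ and $\alpha\in(0,1]$.*

*(a) There are an instance and a constant $c>0$ such that, with probability at least $1/2$, uniform sampling gives*
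$$\|f_{T,j}\|^2\ge c\,T^{-1/p_-}\quad\text{for all }T\ge1\text{ and all }j .$$

*(b) Suppose that $\alpha\ge4/(\sqrt M+2)$. For every selection rule, there are an instance and a constant $c>0$ such that, with probability at least $1/2$, $R_T\ge c\,T^{-1/p_-}$ for all $T\ge1$.*

*On these events, the maximizer in (1) is unique at every iteration.*

These instances are infinite-dimensional, so that one instance serves for all $T$. For a given horizon, the same behavior occurs on a finite dataset with the simplest tree learners.

**Theorem 3 (Lower bound for decision stumps).** *Let $M\ge4$ and $\alpha\in(0,1]$. For every sufficiently large $T$, there is a finite dataset with the following properties. The features take the values $\pm1$ and have mean zero. Each target is an average of features. PGB with uniform sampling, least-squares decision stumps and leaf-wise line search satisfies $\mathbb E R_T\ge T^{-1/p_-}$.*

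### 3.2 Consequences

**Corollary 1.** *Let $M\ge4$.*

1. *The exponent of PGB with uniform sampling lies in $[p_-,p_+]$. It exceeds that of separate boosting whenever $\sqrt M>6-2\alpha$.*
2. *If $\alpha\ge4/(\sqrt M+2)$, no selection rule improves on the exponent of uniform sampling by more than 3.*
3. *The exponent of the vector greedy algorithm lies in $[\sqrt M-1,\sqrt M+2]$.*

This follows from Theorems 1 and 2, because $p_+-p_-\le3$, and because $p_->p_1$ exactly when $\sqrt M>6-2\alpha$. For example, with $M=128$ and $\alpha=0.02$, the exponent of PGB is above 4.7, while that of separate boosting is below 2.02. The third statement shows that the order $\sqrt M$ obtained by Leviatan and Temlyakov (2006) is the true one, and that the correct leading constant is 1.

The loss comes from choosing the model with one target and applying it to all of them. Suppose instead that $h_t$ maximizes $\sum_j\langle f_{t,j},h\rangle^2$. The procedure is then matching pursuit in $\mathcal H^M$ with base models $h\beta$, where $\beta$ is a unit vector of $\mathbb R^M$. Its exponent is again at most $p_1$.

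## 4 Description of the slow instances

This section is informal and is not used in the proofs.

Let $b$ be the sum of the absolute coefficients that a target has accumulated, and let $\rho$ be the best correlation available to its residual $f$. The usual analysis of boosting rests on the bound $\rho\gtrsim\|f\|^2/b$. A model received from another target, with correlation $\theta\rho$, decreases $\|f\|^2$ by $\bar\alpha\theta^2\rho^2$ and increases $b$ by $\alpha\theta\rho$. Take $\theta\approx M^{-1/2}$. Over $M$ iterations, the received models then remove about as much risk as the target's own step, but add about $\sqrt M$ times more to $b$.

To make this a real obstruction, we arrange three things.

- **Old models stay only as correlated as new ones.** Each base model contains a small combination of the current residuals. This makes the correlations with old models decay at the same pace as $\rho$.
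- **Small updates add up.** Models that are close in time share slowly varying *drift vectors*, so their effects on a given target accumulate. Nearly independent signs cancel the interactions between different targets.
- **Only the intended model is optimal.** The instance is fixed before the targets are drawn, so it contains one model for every possible history. Small overlaps between neighboring models make each of them optimal after its own history only.

## 5 Discussion

Every update made by PGB decreases the risk of every target, or leaves it unchanged. Yet keeping all these updates can be much worse than discarding most of them. The effect is one of optimization alone, since the targets in our instances are noiseless and exactly representable.

The rescaling step of Petrova (2016) removes the problem at the cost of one more scalar per target. After each iteration, multiply the fitted function $y_j-f_j$ by its least-squares coefficient. Then $\|f_j\|^2=\langle f_j,y_j\rangle\le\max_h\langle f_j,h\rangle$, whatever the other targets have contributed. Each selection of $j$ therefore increases $\|f_j\|^{-2}$ by at least $\bar\alpha$. After $N$ selections, $\|f_j\|^2\le(1+\bar\alpha N)^{-1}$.

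Our results have several limits. They are worst-case statements, with constants that we did not optimize, and the number of features in Theorem 3 may be exponential in $T$. They do not conflict with the good performance reported for PGB on quantile regression, where the loss is different and the targets are strongly related. We have not determined the exponent within $[p_-,p_+]$. Theorem 2(b) leaves open arbitrary rules with very small shrinkage. Finally, projection directions outside the canonical basis are not covered, and it would be interesting to know whether they give a smaller exponent.

## Appendix A. Proofs of theoretical results

### A.1 Proof of Theorem 1

Let $\gamma=1/p_+\le1/2$, so that $(1-\gamma)(2-\alpha)=\gamma(\sqrt M+1)$. For $\rho\ge0$, put $F_\rho(c)=(\sqrt M+1)c^2-2c\rho$. We have $F_\rho(\rho)=(\sqrt M-1)\rho^2$ and $F_\rho\ge-\rho^2/(\sqrt M+1)$. Hence
$$\sum_{m=1}^MF_\rho(c_m)\ge0\quad\text{whenever one of the }c_m\text{ equals }\rho.\tag{2}$$

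Consider uniform sampling and fix $j$. Set
$$a_t=\|f_{t,j}\|^2,\quad c_t=|\langle f_{t,j},h_t\rangle|,\quad b_t=1+\alpha\sum_{r<t}c_r,\quad \rho_t=\max_h\langle f_{t,j},h\rangle .$$
A zero residual stays zero, so we may assume $a_t>0$. Since $f_{t,j}/b_t$ is in the closed convex hull of $\mathcal D$, we have $a_t\le\rho_tb_t$. Also, $a_{t+1}=a_t-\bar\alpha c_t^2$.

Let $Z_t=a_t^{1-\gamma}b_t^{2\gamma}$. Both exponents are at most 1, so
$$\frac{Z_{t+1}}{Z_t}\le\Big(1-\frac{(1-\gamma)\bar\alpha c_t^2}{a_t}\Big)\Big(1+\frac{2\gamma\alpha c_t\rho_t}{a_t}\Big)\le1-\frac{\alpha\gamma}{a_t}F_{\rho_t}(c_t).\tag{3}$$
When $m_t=j$, we have $c_t=\rho_t$. Averaging over $m_t$ and using (2) shows that $Z_t$ is a supermartingale. Thus $\mathbb EZ_T\le1$.

Next, $b_{t+1}^2/a_{t+1}\ge b_t^2/a_t+\bar\alpha c_t^2b_t^2/a_t^2$, and the last term is at least $\bar\alpha$ when $m_t=j$. If $j$ is selected $N$ times in $T$ iterations, then
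$$a_T=Z_T\,(b_T^2/a_T)^{-\gamma}\le Z_T(1+\bar\alpha N)^{-\gamma}.$$
The first claim follows from $a_T\le1$ and the Chernoff bound $\mathbb P(N<T/(2M))\le e^{-T/(8M)}$.

For the maximal correlation rule, replace $a_t$ and $b_t$ by their sums over the targets, and $\rho_t$ by its maximum over the targets. We still have $a_t\le\rho_tb_t$. Inequality (3) holds with $\sum_jF_{\rho_t}(|\langle f_{t,j},h_t\rangle|)$ on the right, and this sum is nonnegative by (2). So $Z_T\le Z_0\le M^{1+\gamma}$. Finally, $b_T^2/a_T\ge M+\bar\alpha T$, which gives the second claim. ∎

### A.2 Proof of Theorem 2

We first define the instance, then study it in six lemmas.

**Conventions.** Let
$$\theta=\frac1{\sqrt M+1},\qquad\omega=1-\theta-3\eta .$$
We choose $\eta>0$ small in terms of $M$ and $\alpha$, and then an integer $t_0$ large in terms of $M$, $\alpha$ and $\eta$. Constants in $O(\cdot)$ depend only on $M$ and $\alpha$. The symbol $o(1)$ denotes a quantity that tends to zero as $t_0\to\infty$, uniformly in all indices and signs. Both notations apply entrywise to matrices. We write $\|\cdot\|_\infty$ for the maximum norm on $\mathbb R^M$ and for the induced operator norm. An $M$-tuple $X$ of elements of $\mathcal H$ is viewed as an operator $\mathbb R^M\to\mathcal H$, so $X^*h$ is a vector of inner products.

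Iterations are numbered from $t_0$. A *node* $v$ is a finite word on $\{1,\dots,M\}$, representing a history of selections. Its *time* is $t(v)=t_0+|v|$, and its children are the words $vm$. Along a path, $v_r$ is the node of time $r$ and $m_r$ is the next letter. A subscript $r$ refers to $v_r$ or to the pair $(v_r,m_r)$. Every node carries a sign vector $s_v\in\{\pm1\}^M$. These signs are arbitrary until Lemma 5.

Let $\mathcal H$ have an orthonormal basis made of vectors $g_{j,i}$, for $j\le M$ and $i\le4t_0$, and of vectors $\xi_v,\xi'_v,\zeta_{v,1},\dots,\zeta_{v,M}$ for each node $v$. The targets are
$$y_j=\frac1{4t_0}\sum_ig_{j,i}.$$

**Drift vectors.** Let $L_t=\lfloor\sqrt t\rfloor$. Let $W(v)$ be the set of prefixes $u$ of $v$, including $v$, with $t(u)>t(v)-L_{t(v)}$. Define
$$d_{v,j}=\sqrt{\frac{2\omega}{\alpha\theta}}\;\frac1{L_{t(v)}}\sum_{u\in W(v)}\zeta_{u,j},\qquad\Gamma(v,v')=\langle d_{v,j},d_{v',j}\rangle=\frac{2\omega}{\alpha\theta}\,\frac{|W(v)\cap W(v')|}{L_{t(v)}L_{t(v')}} .$$

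**Lemma 1.** *Let $v'$ be a node of time $t'$, and let $(v_r)$ be a path.*

*(a) The sequence $\Gamma(v_r,v')$ vanishes for $|r-t'|>2\sqrt{t'}$. It is $O(t'^{-1/2})$ and has increments $O(1/t')$.*

*(b) If $v'$ is on the path, then $\alpha\theta\sum_{r<t'}\Gamma(v_r,v')\le\omega+o(1)$. The left-hand side equals $\omega+o(1)$ if $t'\ge t_0+L_{t'}$.*

*(c) Let $q$ be the time of the last prefix of $v'$ on the path. Then $\alpha\theta\sum_{r\ge q}\Gamma(v_r,v')\le\omega+o(1)$. All the $\Gamma(v_r,v')$ vanish unless $t'\le q+2\sqrt q$.*

*Proof.* The windows can meet only if $|r-t'|\le2\sqrt{t'}$, and then $L_r=L_{t'}+O(1)$. From $r$ to $r+1$, the window gains one node and loses at most one. This gives (a).

In (b), the intersection has at most $(L_{t'}-(t'-r))_+$ elements, with equality if $t'\ge t_0+L_{t'}$. These numbers sum to $L_{t'}^2/2+O(L_{t'})$.

In (c), common nodes have time at most $q$. They exist only if $t'-L_{t'}<q$, and for $r\ge q$ there are at most $(L_r-(r-q))_+$ of them. We sum as before. ∎

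**Base models.** We define recursively a set of *admissible* nodes. At each of them, and at their children, we define a tuple $X_v=(x_{v,1},\dots,x_{v,M})$ and scales $\rho_{v,j}>0$. The intended residuals are $f_{v,j}=\rho_{v,j}x_{v,j}$. We write $U_v=X_v^*X_v$.

The root is admissible, with $x_{\varnothing,j}=\frac12\sum_ig_{j,i}$ and $\rho_{\varnothing,j}=1/(2t_0)$. Thus $f_{\varnothing,j}=y_j$ and $U_\varnothing=t_0I$.

Let $v$ be admissible, of time $t$, and let $a=(v,m)$. Write $s_a^\circ$ for $s_v$ with its $m$-th entry replaced by zero. Let $\epsilon_a=s_{v,m}s_{v^-,m}$, where $v^-$ is the parent of $v$, with $\epsilon_a=1$ at the root. With $\mathbf e_m$ the $m$-th canonical vector, set
$$z_a=s_{v,m}\mathbf e_m+\theta s_a^\circ,\qquad n_a=2\eta\,\xi'_v-\eta\epsilon_a\,\xi_v+\sigma_a\,\xi_{vm},\qquad w_a=\sum_js^\circ_{a,j}d_{v,j}+n_a,$$
$$\kappa_a=z_a-X_v^*w_a,\qquad k_a=U_v^{-1}\kappa_a,\qquad h_a=X_vk_a+w_a .$$
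The vector $\xi_{vm}$ is orthogonal to $X_v$ and to all other terms. So $k_a$ does not depend on $\sigma_a$, and we choose $\sigma_a>0$ so that $\|h_a\|=1$. By construction,
$$X_v^*h_a=z_a.\tag{4}$$

Next, let $\Delta_a$ be the diagonal matrix with entries $1-\delta_{a,j}$, where $\delta_{a,j}=\alpha k_{a,j}z_{a,j}-\sqrt\eta/t$. Define
$$X_{vm}=(X_v-\alpha h_az_a^\top)\Delta_a^{-1},\qquad\rho_{vm,j}=(1-\delta_{a,j})\rho_{v,j}.$$
By (4), we have $f_{vm,j}=f_{v,j}-\alpha\langle f_{v,j},h_a\rangle h_a$, as in (1), and
$$U_{vm}=\Delta_a^{-1}(U_v-\bar\alpha z_az_a^\top)\Delta_a^{-1}.\tag{5}$$

A child of an admissible node, of time $t$, is declared admissible if, along its path,
$$\Big|\sum_{\tau=r}^{t-1}\mathbb 1\{m_\tau=m\}\big(s_{\tau,i}s_{\tau,j}-\tau^{-1/8}\operatorname{sgn}(U_\tau)_{ij}\big)\Big|\le t^{1/3}\tag{6}$$
for all $m$, all $i\ne j$ and all $r\ge\max(t_0,t-\sqrt t)$.

The set $\mathcal D$ consists of the vectors $\pm g_{j,i}$ and of the vectors $\pm h_{(v,m)}$ with $v$ admissible. Lemma 2 will show that the recursion is well defined.

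**Three identities.** First, along a path, put
$$E_r=(I-\alpha k_rz_r^\top)\Delta_r^{-1}-I,\qquad\Pi_{q,t}=(I+E_q)\cdots(I+E_{t-1}).$$
Unrolling the recursion gives
$$X_t=X_q\Pi_{q,t}-\alpha\sum_{r=q}^{t-1}w_rz_r^\top\Delta_r^{-1}\Pi_{r+1,t}.\tag{7}$$

Second, consider a path to an admissible node, and an interval $J$ of its steps within distance $O(\sqrt t)$ of some $t\ge t_0$. Condition (6) bounds the partial sums of $\mathbb 1\{m_r=m\}s_{r,i}s_{r,j}$ over $J$ by $O(t^{3/8})$. Summation by parts then gives, for $i\ne j$, any function $\varphi$ bounded by 1 and any weights $\chi_r$,
$$\sum_{r\in J}\chi_r\varphi(m_r)s_{r,i}s_{r,j}=O(t^{3/8})\Big(\max_J|\chi_r|+\sum_{r,r+1\in J}|\chi_{r+1}-\chi_r|\Big).\tag{8}$$

Third, let $v$ and $v'$ be admissible and let $a=(v',m)$. Summing along the path to $v$, define
$$\psi(v,a)=-\alpha\sum_{r<t(v)}\langle w_r,w_a\rangle z_r,\qquad\Omega_j(v,v')=\alpha\theta\sum_{r<t(v)}\Gamma(v_r,v')\mathbb 1\{m_r\ne j\}.$$
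We have
$$\langle w_r,w_a\rangle=\Gamma(v_r,v')\sum_is^\circ_{r,i}s^\circ_{a,i}+\langle n_r,n_a\rangle .$$
The last term vanishes unless $v'$ is a prefix of $v$ and $|r-t(v')|\le1$. With Lemma 1(a), this gives $\sum_r|\langle w_r,w_a\rangle|=O(1)$.

In coordinate $j$ of $\psi$, the terms with $i\ne j$ contribute $o(1)$, by (8) and Lemma 1(a). For $i=j$, we use $s^\circ_{r,j}z_{r,j}=\theta\mathbb 1\{m_r\ne j\}$. Therefore
$$\psi(v,a)_j=-s^\circ_{a,j}\Omega_j(v,v')-\alpha\sum_{r<t(v)}\langle n_r,n_a\rangle z_{r,j}+o(1).\tag{9}$$

**Lemma 2.** *Let $v$ be admissible, of time $t$, and let $a=(v,m)$. The construction at $v$ is well defined, and the following estimates hold.*

*(a) We have $\frac12\alpha^2\theta^2t\le(U_v)_{jj}\le2t$, and $|(U_v)_{ij}|\le4\sqrt t$ for $i\ne j$.*

*(b) We have $\sigma_a^2=1-5\eta^2+o(1)$ and $\kappa_a=z_a-\psi(v,a)+o(1)$. Explicitly,*
$$\kappa_{a,j}=z_{a,j}+s^\circ_{a,j}\Omega_j(v,v)-\alpha\eta\epsilon_a\sigma_{t-1}z_{t-1,j}+o(1),$$
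*where the third term is absent at the root.*

*(c) We have $(U_{vm})_{jj}-(U_v)_{jj}=\alpha^2z_{a,j}^2+2\alpha\theta\,\Omega_j(v,v)\mathbb 1\{j\ne m\}+O(\sqrt\eta)$.*

*Proof.* We use induction on $t$. Note that $0\le\Omega_j(v,v)\le\omega+o(1)$ by Lemma 1(b). At any step $r$ where (a) and (b) hold, we have $\|\kappa_r\|_\infty\le2$ and
$$k_{r,j}=\frac{\kappa_{r,j}}{(U_r)_{jj}}+O(r^{-3/2}),\qquad\delta_{r,j}=O(1/r),\qquad E_r=O(1/r).\tag{10}$$

Assume the lemma at the strict prefixes of $v$. By (c), the diagonal increments of $U_r$ lie in $[\alpha^2\theta^2/2,\,2]$. This proves the first part of (a).

For $i\ne j$, equations (5) and (10) give
$$(U_{r+1})_{ij}-(U_r)_{ij}=-\bar\alpha|z_{r,i}z_{r,j}|s_{r,i}s_{r,j}+O(r^{-1/2}),$$
which is at most 2 in absolute value. Suppose that $(U_t)_{ij}>4\sqrt t$. This entry is zero at the root, so $t-L_t>t_0$, and the entry is positive throughout $[t-L_t,t]$. The factor $|z_{r,i}z_{r,j}|$ is a function of $m_r$ with values in $[\theta^2,1]$. Hence (6) gives
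$$(U_t)_{ij}-(U_{t-L_t})_{ij}\le-\bar\alpha\theta^2L_tt^{-1/8}+Mt^{1/3}+O(1)<0 .$$
This contradicts the induction hypothesis at time $t-L_t$. The negative case is symmetric, so (a) holds and $U_v$ is invertible.

For (b), apply (7) with $q=t_0$. The vector $w_a$ is orthogonal to $X_\varnothing$. It overlaps $w_r$ only if $t-r\le2\sqrt t$, and then $\Delta_r^{-1}\Pi_{r+1,t}=I+O(t^{-1/2})$. Thus $X_v^*w_a=\psi(v,a)+o(1)$. The only nonzero product $\langle n_r,n_a\rangle$ with $r<t$ is $\langle n_{t-1},n_a\rangle=-\eta\epsilon_a\sigma_{t-1}$. The formula for $\kappa_a$ now follows from (9). Moreover,
$$\Big\|X_vk_a+\sum_js^\circ_{a,j}d_{v,j}\Big\|=O(t^{-1/4}),\tag{11}$$
which gives the estimate of $\sigma_a$.

Finally, (5) and (10) show that the increment in (c) equals
$$2\delta_{a,j}(U_v)_{jj}-\bar\alpha z_{a,j}^2+O(1/t)=2\alpha\kappa_{a,j}z_{a,j}-\bar\alpha z_{a,j}^2+O(\sqrt\eta).$$
We insert (b) and use $2\alpha-\bar\alpha=\alpha^2$. ∎

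The next lemma shows that correlations are not amplified when we move forward or backward along a path.

**Lemma 3.** *Along a path to an admissible node of time $t$, for every $q\le t$,*
$$\|\Pi_{q,t}^\top\|_\infty\le1+o(1),\qquad\|U_q\Pi_{q,t}U_t^{-1}\|_\infty\le1+o(1).$$

*Proof.* Cut $[q,t)$ into consecutive blocks $[r,r+L_r)$ and one shorter final block. The final block contributes a factor $I+o(1)$.

By the choice of $\delta$, we have $(E_\tau)_{jj}=-\sqrt\eta/\tau+O(\tau^{-2})$. For $i\ne j$, Lemma 2(b) and (10) give
$$(E_\tau)_{ij}=-\frac{\alpha\big(|z_{\tau,i}|+\Omega_i(v_\tau,v_\tau)\mathbb 1\{m_\tau\ne i\}\big)|z_{\tau,j}|}{(U_\tau)_{ii}}\,s_{\tau,i}s_{\tau,j}+O(\eta/\tau).$$
By Lemma 1(a), $\Omega_i(v_\tau,v_\tau)$ has increments $O(\tau^{-1/2})$. On a block, the weights $1/(U_\tau)_{ii}$ and $\Omega_i(v_\tau,v_\tau)/(U_\tau)_{ii}$ therefore have maximum and total variation $O(1/r)$. By (8), the first term sums to $O(r^{-5/8})$ over the block.

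Expanding the product over the block, the terms of order at least two contribute $O(1/r)$. Hence
$$\Pi_{r,r+L_r}=I-\frac{L_r}r\big(\sqrt\eta\,I+O(\eta)\big).$$
For small $\eta$, every matrix of this form has norm at most 1. This proves the first bound.

Let $D_r$ be the diagonal part of $U_r$. Its entries are comparable to each other, so $D_r\Pi_{r,r+L_r}D_r^{-1}$ has the same form. They also increase with $r$, so $\|D_r\Pi_{r,r+L_r}D_{r+L_r}^{-1}\|_\infty\le1$. We multiply over the blocks and use $U_qD_q^{-1}=I+o(1)$ and $D_tU_t^{-1}=I+o(1)$. ∎

We can now check that the weak learner returns the intended model.

**Lemma 4.** *Let $v$ be admissible. Every $h\in\mathcal D$ other than $\pm h_{(v,m)}$ satisfies*
$$|\langle f_{v,m},h\rangle|\le(1-2\alpha\theta\eta^2)\,\rho_{v,m},$$
*whereas $|\langle f_{v,m},h_{(v,m)}\rangle|=\rho_{v,m}$.*

*Proof.* Let $t=t(v)$. The base models attached to $v$ are handled by (4). For the initial ones, (7) gives $X_v^*g_{j,i}=\frac12\Pi_{t_0,t}^\top\mathbf e_j$, which has norm at most $1/2+o(1)$.

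It remains to bound $\|X_v^*h_a\|_\infty$ for $a=(v',m)$, where $m$ is arbitrary and $v'\ne v$ is admissible, of time $t'$. Let $u$ be the longest common prefix of $v$ and $v'$, and let $q$ be its time. Write $\Pi=\Pi_{q,t}$ along the path to $v$, and $\Pi'=\Pi_{q,t'}$ along the path to $v'$.

*Step 1: reduction to a local quantity.* By Lemma 1(c), all the products $\langle w_r,w_a\rangle$ along the path to $v$ vanish unless $t'\le q+2\sqrt q$. In that case, the nonzero ones have $|r-q|=O(\sqrt q)$, so that $\Delta_r^{-1}\Pi_{r+1,t}=(I+o(1))\Pi$. Applying (7) from time $t_0$, we obtain
$$X_v^*w_a=\Pi^\top\psi(v,a)+o(1).\tag{12}$$
In particular, $X_v^*w_a$ is $O(1)$. Both it and $\psi(v,a)$ are zero when $t'>q+2\sqrt q$.

These two facts hold for any pair of admissible nodes. Expand $X_{v'}$ from time $q$ by (7), and apply them to each $w_r$ in the expansion. Only $O(\sqrt q)$ terms survive, so $X_v^*X_{v'}=X_v^*X_u\Pi'+O(\sqrt q)$. Expanding $X_v$ against $X_u$ in the same way gives
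$$X_v^*X_{v'}=\Pi^\top U_u\Pi'+O(\sqrt q).$$
Since $k_a=O(1/t')$ and $t'\ge q$, it follows from this and (12) that
$$X_v^*h_a=\Pi^\top\big(B\kappa_a+\psi(v,a)\big)+o(1),\qquad B=U_u\Pi'U_{v'}^{-1}.$$
If $t'\le q+2\sqrt q$, then $B=I+o(1)$. Otherwise $\psi(v,a)=0$, and $\|B\|_\infty\le1+o(1)$ by Lemma 3. In both cases, Lemma 3 yields
$$\|X_v^*h_a\|_\infty\le\|\kappa_a+\psi(v,a)\|_\infty+o(1).\tag{13}$$

*Step 2: the local quantity.* By Lemma 2(b) and (9),
$$\big(\kappa_a+\psi(v,a)\big)_j=z_{a,j}+s^\circ_{a,j}\Lambda_j+\nu_j+o(1),\qquad\Lambda_j=\Omega_j(v',v')-\Omega_j(v,v'),$$
where $\nu$ collects the terms $\langle n_r,n_a\rangle$ in $\psi(v,a)-\psi(v',a)$.

The terms with $r<q$ cancel in $\Lambda_j$. What remains is a difference of two numbers in $[0,\omega+o(1)]$, by Lemma 1(b) and (c). So $|\Lambda_j|\le\omega+o(1)$. There are three cases for $\nu$.

1. *The node $v'$ is not a prefix of $v$.* Then $v'$ is not the root, and $\nu=-\alpha\eta\epsilon_a\sigma_{t'-1}z_{t'-1}$, computed along the path to $v'$. By the definition of $\epsilon_a$, the entry $\nu_m$ has the opposite sign to $z_{a,m}$. Hence $|z_{a,m}+\nu_m|\le1-\alpha\theta\eta/2$.

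2. *The node $v'm'$ is a prefix of $v$, with $m'\ne m$.* Then $\nu=-\alpha\lambda z_{(v',m')}$, where $\lambda=\langle n_{(v',m')},n_a\rangle=4\eta^2\pm\eta^2$. The vectors $z_{(v',m')}$ and $z_a$ have the same signs. Hence $|z_{a,m}+\nu_m|\le1-3\alpha\theta\eta^2$.

3. *The node $v'm$ is a prefix of $v$.* The step $r=t'$ contributes $-\alpha z_a+o(1)$. The step $r=t'+1$, if present, contributes at most $\alpha\eta$ in norm. Hence $|z_{a,m}+\nu_m|\le1-\alpha+\alpha\eta+o(1)$.

Since $s^\circ_{a,m}=0$, coordinate $m$ is at most $1-3\alpha\theta\eta^2+o(1)$ in absolute value. For $j\ne m$, all three cases give $|z_{a,j}+\nu_j|\le\theta+\eta+o(1)$. Coordinate $j$ is therefore at most $\theta+\omega+\eta+o(1)=1-2\eta+o(1)$ in absolute value. The result follows from (13). ∎

By Lemma 4, as long as the history $v$ is admissible, the residuals of PGB are exactly the $f_{v,j}$. We next choose the signs so that the history is likely to stay admissible.

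**Lemma 5.** *For every selection rule, there is a choice of the signs $(s_v)$ for which, with probability at least $3/4$, all visited nodes are admissible.*

*Proof.* Draw the signs at random. The matrix $U_v$ depends only on the signs at the strict prefixes of $v$. At an admissible node $v$ of time $t$, draw $s_v$ with fresh randomness from the distribution
$$\mathbb P(s)=2^{-M}\Big(1+t^{-1/8}\sum_{i<j}\operatorname{sgn}(U_v)_{ij}\,s_is_j\Big).$$
This is a probability distribution for large $t_0$, and it gives $\mathbb E[s_is_j]=t^{-1/8}\operatorname{sgn}(U_v)_{ij}$. The signs at other nodes play no role.

At the node $v$, the residuals and the past base models depend only on earlier signs. By Lemma 4 and (4), the entry $(j,m)$ of the table is $\rho_{v,j}$ if $j=m$, and $\theta\rho_{v,j}$ otherwise. So the table also depends only on earlier signs. Hence $m_t$ and $s_t$ are conditionally independent given the past.

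Set the summands in (6) to zero once a non-admissible node is reached. They are then martingale differences bounded by 2. By Azuma's inequality and a union bound, a non-admissible node is reached with probability at most
$$\sum_{t>t_0}2M^3\sqrt t\,e^{-t^{1/6}/8}=o(1).$$
This is an average over the signs, so some fixed choice does at least as well. ∎

Let $N_j(t)$ be the number of letters $j$ in $v_t$. Call a path *balanced* if $|N_j(t)-(t-t_0)/M|\le t^{2/3}$ for all $t$ and $j$.

**Lemma 6.** *There are $p'>p_-$ and $c>0$, independent of $t_0$, such that the following holds along every path of admissible nodes.*

*(a) If the path is balanced, then $\|f_{t,j}\|^2\ge c\,t_0^{-1}(t_0/t)^{1/p'}$ for all $t$ and $j$.*

*(b) If $\alpha\ge4/(\sqrt M+2)$, the same bound holds for $\frac1M\sum_j\|f_{t,j}\|^2$, whether or not the path is balanced.*

*Proof.* We have $\mathbb 1\{m_r\ne j\}\mathbb 1\{m_{r'}\ne j\}\ge1-\mathbb 1\{m_r=j\}-\mathbb 1\{m_{r'}=j\}$. With Lemma 1(b) and (c), this gives
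$$\sum_{r<t}\Omega_j(v_r,v_r)\mathbb 1\{m_r\ne j\}\ge\omega\big(t-t_0-2N_j(t)\big)-o(1)\,t .$$
Summing Lemma 2(c) therefore yields
$$(U_t)_{jj}\ge t_0+A_0(t-t_0)+A_1N_j(t)-O(\sqrt\eta)\,t,$$
where
$$A_0=2\alpha\theta(1-\theta)+\alpha^2\theta^2,\qquad A_1=\alpha(1-\theta)\big(\alpha(1+\theta)-4\theta\big).$$
In case (a), put $A=A_0+A_1/M$. In case (b), the assumption on $\alpha$ says exactly that $A_1\ge0$, and we put $A=A_0$. In both cases $0<A\le1$, and so $(U_t)_{jj}\ge(A-O(\sqrt\eta))\,t$.

By (4), each step multiplies $\|f_{r,j}\|^2$ by $1-\bar\alpha z_{r,j}^2/(U_r)_{jj}$. Since $\|y_j\|^2=1/(4t_0)$, we get
$$\log\big(4t_0\|f_{t,j}\|^2\big)\ge-\frac{\bar\alpha}{A-O(\sqrt\eta)}\sum_{r=t_0}^{t-1}\frac{z_{r,j}^2}r-O(1).$$

Let $Q=\sum_jz_{r,j}^2=1+(M-1)\theta^2=2\sqrt M\,\theta$. In case (a), summation by parts bounds the sum over $r$ by $(Q/M)\log(t/t_0)+O(1)$. In case (b), the same bound holds for its average over $j$, and we apply the inequality of arithmetic and geometric means. This proves the claims with $p'=MA/(\bar\alpha Q)-O(\sqrt\eta)$.

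It remains to compare $p'$ with $p_-$. We use $1-\theta=\sqrt M\,\theta$ and $(M-1)\theta=\sqrt M-1$. In case (a), $A=2\alpha\theta(1-\theta)(1-2/M)+\alpha^2Q/M$, so
$$\frac{MA}{\bar\alpha Q}=\frac{(M-2)\theta+\alpha}{2-\alpha}=\frac{\sqrt M+1-\theta}{2-\alpha}-1>p_- .$$
In case (b),
$$\frac{MA}{\bar\alpha Q}>\frac{M\theta}{2-\alpha}>\frac{\sqrt M-1}{2-\alpha}\ge p_- .$$
Thus $p'>p_-$ for small $\eta$. ∎

*Proof of Theorem 2.* Fix the signs given by Lemma 5. Assumption 2 holds by construction.

We check that the maxima in Assumption 1 are attained. By (11), a model $h_{(v,m)}$ differs by $O(t(v)^{-1/4})$ from a bounded combination of $\xi_v$, $\xi'_v$ and $\xi_{vm}$. Its inner product with a fixed $f$ therefore tends to zero as $t(v)\to\infty$. Each time has finitely many nodes, so the maximum exists.

With probability at least $3/4$, the history stays admissible. Lemma 4 then identifies the residuals and gives uniqueness of the maximizers. Part (b) follows from Lemma 6(b) with $t=t_0+T$.

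Under uniform sampling, Hoeffding's inequality shows that the path fails to be balanced with probability at most $2M\sum_{t>t_0}e^{-2t^{1/3}}=o(1)$. Part (a) follows from Lemma 6(a). ∎

### A.3 Proof of Theorem 3

We use the instance of Theorem 2(a) with $t_0=\lceil(\log T)^3\rceil$, and keep only the base models attached to words of length less than $T$. We realize the required basis vectors as random variables, in such a way that every base model is very close to a binary variable.

*Step 1: binary features.* Let the $g_{j,i}$, the $\zeta_{v,j}$, the $\xi'_v$ and $\xi_\varnothing$ be independent uniform signs. Process the pairs $a=(v,m)$ by increasing time. The vector $\mu_a=h_a-\sigma_a\xi_{vm}$ is a fixed linear combination of variables that are already defined. Let $\bar\mu_a$ be its truncation to $[-1,1]$. Draw $\tilde h_a\in\{\pm1\}$ with conditional mean $\bar\mu_a$ given all earlier variables, and set
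$$\tilde\sigma_a^2=1-\|\bar\mu_a\|^2,\qquad\xi_{vm}=(\tilde h_a-\bar\mu_a)/\tilde\sigma_a ,$$
where norms are taken in $L^2$.

By induction, the basis variables are orthonormal martingale differences. They are bounded by 3, because $\tilde\sigma_a^2\ge\sigma_a^2\ge1/2$. The construction of Section A.2 is thus realized exactly.

The features are the $g_{j,i}$ and the $\tilde h_a$. Truncation is an odd function, so the joint law is invariant under a global change of sign. In particular, all features have mean zero.

*Step 2: approximation error.* Write $\mu_a=\mu'_a+2\eta\xi'_v-\eta\epsilon_a\xi_v$. The last two terms together are bounded by $5\eta\le1/2$. By (11), the coefficients of $\mu'_a$ have Euclidean norm $O(t_0^{-1/4})$. Azuma's inequality gives $\mathbb P(|\mu'_a|>x)\le2e^{-c_1x^2\sqrt{t_0}}$ for some $c_1>0$.

We have $|\mu_a-\bar\mu_a|\le(|\mu'_a|-1/2)_+$, and also $|\sigma_a-\tilde\sigma_a|\le2\|\mu_a-\bar\mu_a\|$. Therefore
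$$\varepsilon_*:=\max_a\|h_a-\tilde h_a\|\le3\max_a\|\mu_a-\bar\mu_a\|=O(e^{-c_2\sqrt{t_0}})$$
for some $c_2>0$. This is smaller than any power of $1/T$.

*Step 3: the trajectory is unchanged.* The maps $f\mapsto f-\alpha\langle f,h\rangle h$ are nonexpansive. Along an admissible path, replacing each $h_r$ by $\tilde h_r$ therefore moves each residual by at most $2T\varepsilon_*$. It moves each correlation by at most $(2T+1)\varepsilon_*$.

By (10), $\rho_{t,j}\ge t^{-O(1)}$. For large $T$, the margin in Lemma 4 exceeds twice this error, so the corresponding features are selected at every step. With probability at least $1/2$, the path is admissible and balanced. Since $p'>p_-$, Lemma 6(a) then gives $R_T>2T^{-1/p_-}$ for large $T$.

*Step 4: a finite dataset.* The argument involves finitely many strict inequalities, each continuous in the law of the features. They remain true for a nearby sign-symmetric law with rational probabilities, which is the empirical law of a finite dataset. On this dataset the targets are still averages of features, and all residuals have mean zero.

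A stump that splits on a centered $\pm1$ feature $x$, with its leaves fitted to a centered residual $f$, equals $\langle f,x\rangle x$. The least-squares stump maximizes $|\langle f,x\rangle|$. PGB with stumps and leaf-wise line search is therefore exactly iteration (1), and $\mathbb ER_T\ge T^{-1/p_-}$. ∎
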